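\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{theorem*}{Theorem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Cdim}{\operatorname{C}}
\newcommand{\PC}{\operatorname{PC}}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}

\title{Generation through a vote among closures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the characterizations of uniform and non-uniform generatability due to \citet{lrt}. Their proof first builds uniform generators and then switches between infinitely many of them according to their sample complexities. We replace both constructions by one rule: along a chain of classes, output an unseen example that lies in the most closures. The rule uses no dimension, threshold or test of finiteness, and its analysis takes four sentences. The same argument determines exactly which hypothesis-dependent sample complexities are achievable, and gives both characterizations of prompted generation.
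\end{abstract}

\section{Introduction}

Learning theory distinguishes guarantees that hold uniformly over a hypothesis class from guarantees that depend on the target. In prediction, one principle provides both. Structural risk minimization takes a sequence of classes, and becomes empirical risk minimization when there is only one \citep[Chapter 7]{ssbd}.

The same distinction arises in the model of generation of \citet{km}, where a generator sees positive examples of an unknown hypothesis and must produce a new one. \citet{lrt} determined when each kind of guarantee is possible, using their Closure dimension $\Cdim(\Hcal)$.

\begin{theorem*}[Informal; \citealp{lrt}]
The uniformly generatable classes are those of finite Closure dimension. The non-uniformly generatable classes are the unions of non-decreasing sequences of such classes.
\end{theorem*}

The standard proof of sufficiency has two stages. The first constructs a uniform generator for each class in the sequence. The second takes the sample complexities of these generators as thresholds and runs the last generator whose threshold has been reached, with further care to ensure that a last one exists.

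\subsection{Main Contributions}

We show that one stage is enough. Our contributions are the following.

\begin{itemize}
\item[(1)] We prove the theorem above, for arbitrary and possibly uncountable classes, with a single generator. Given $\Hcal_1\subseteq\Hcal_2\subseteq\cdots$ and a sample $S$, each of the first $|S|$ classes votes for the examples in its closure of $S$. The generator outputs an unseen example with the most votes.

\begin{theorem*}[Informal]
For all $n$ simultaneously, the vote is correct on $\Hcal_n$ once it has seen $\max\{n,\Cdim(\Hcal_n)+1\}$ distinct examples.
\end{theorem*}

The point is that the closures are nested, so the winner is supported by every class that supports any unseen example. There is no need to decide which class to trust. The auxiliary generators, their thresholds and the switching schedule all disappear. The complete proof is Sections~\ref{sec:lemmas} and~\ref{sec:main}, and it uses no outside result.

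\item[(2)] The simplification costs nothing in sample complexity. Sample sizes $d(h)$, $h\in\Hcal$, can be met by one generator if and only if $\Cdim(\{h:d(h)\le n\})<n$ for every $n$, and then a vote meets them. This also gives a criterion for the existence of a Pareto-optimal generator.

\item[(3)] We deduce both characterizations of prompted generation by applying the same two lemmas to each prompt.
\end{itemize}

\subsection{Related Works}

\citet{km} introduced generation in the limit as a counterpart to the identification problem of \citet{gold}. The idea of generating from the intersection of all consistent hypotheses is theirs. The Closure dimension and the characterizations proved here are due to \citet{lrt}. So are the two ideas in our necessity direction: presenting a finite closure as the sample, and grouping hypotheses by their sample complexity.

For the uniform statement alone, the shortest proof we know is that of \citet[Proposition 2.3]{arenas}. On a constant sequence of classes, our argument reduces to essentially theirs, and we claim no new idea for that case. The gain is that an argument of about the same length now proves the non-uniform statement too.

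For the non-uniform statement, \citet[Lemma 3.8]{lrt} use the reduction described above, with separate generators for bounded and unbounded thresholds. Capping the index merges the two cases, but leaves the auxiliary generators and their thresholds in place. The reduction reappears in variants of the model \citep{peale,contrastive}, and the latter paper calls it a standard threshold-and-defer argument.

Two earlier algorithms are close to ours. \citet[Theorem 6]{cp24} avoid thresholds for countable classes. In round $t$ they greedily intersect consistent hypotheses among the first $t$ while keeping the intersection infinite, and their bound has the same shape as ours. Closer still is Algorithm~1 in Appendix~C of \citet{lrt}, which uses the last infinite closure among the first $t$ classes and is analyzed there only for generation in the limit. The vote is a variant of that algorithm with the test of finiteness removed. Our observation is that a rule of this kind makes both of their earlier constructions unnecessary, and attains every achievable sample complexity.

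Finally, \citet{cp25} study Pareto-optimal sample complexities, and \citet{witness} characterize generation in the limit by finite witnesses.

\section{Preliminaries}

\subsection{Notation}

Let $\N=\{1,2,\dots\}$, and let $\Xcal$ be a countably infinite example space with a fixed enumeration. We identify a binary hypothesis with its support, so a class $\Hcal$ is a family of subsets of $\Xcal$. As in \citet{lrt}, every hypothesis is assumed infinite (their UUS property). A \emph{chain} is a sequence of classes $\Hcal_1\subseteq\Hcal_2\subseteq\cdots$.

The \emph{closure} of a finite set $S\subseteq\Xcal$ is
\[
\cl{S}{\Hcal}:=\bigcap\{h\in\Hcal: S\subseteq h\},
\]
where an empty intersection equals $\Xcal$. The closure contains $S$, and enlarging the class can only shrink it.

\subsection{Generatability}

A \emph{generator} $\Gcal$ maps finite sequences of examples to examples. The \emph{sample} of a sequence is the set of its entries.

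\begin{definition}[Sample Complexity]
Let $d_\Gcal(\Hcal)$ be the least $d\in\N$ such that, for every $h\in\Hcal$ and every finite sequence whose sample $S$ satisfies $S\subseteq h$ and $|S|\ge d$, the output of $\Gcal$ lies in $h\setminus S$. It is $\infty$ if there is no such $d$. We write $d_\Gcal(h)$ for $d_\Gcal(\{h\})$.
\end{definition}

\begin{definition}[Uniform and Non-uniform Generatability]\label{def:gen}
A class $\Hcal$ is \emph{uniformly generatable} if some $\Gcal$ has $d_\Gcal(\Hcal)<\infty$. It is \emph{non-uniformly generatable} if some $\Gcal$ has $d_\Gcal(h)<\infty$ for all $h\in\Hcal$.
\end{definition}

\begin{remark}\label{rem:streams}
\citet{lrt} use infinite streams from $h$, and require correctness from the round in which the number of distinct examples equals $d$. This is the same requirement, since that number grows by at most one per round and every finite sequence from $h$ begins such a stream.
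\end{remark}

\section{Characterizations of Generatability}

We prove one lower bound and one upper bound, and then read off both characterizations.

\subsection{Necessity and Sufficiency}\label{sec:lemmas}

\begin{definition}[Closure dimension; \citealp{lrt}]
$\Cdim(\Hcal)$ is the supremum of $|S|$ over the finite sets $S$ for which $\cl{S}{\Hcal}$ is finite. It is $0$ if there are none.
\end{definition}

The original definition excludes sets contained in no hypothesis. So does this one, because their closure $\Xcal$ is infinite.

The lower bound holds because a generator that has seen all of a finite closure has no safe output left.

\begin{lemma}[Necessity]\label{lem:nec}
If $d_\Gcal(\Hcal)\le d<\infty$, then $\Cdim(\Hcal)<d$.
\end{lemma}

\begin{proof}
Otherwise some $T$ with $|T|\ge d$ has a finite closure $S\supseteq T$. Let $x$ be the output of $\Gcal$ on a listing of $S$. Every $h\in\Hcal$ containing $T$ contains $S$, and so $x\in h\setminus S$. At least one such $h$ exists since $S\ne\Xcal$, and intersecting over all of them gives $x\in S\setminus S$, a contradiction.
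\end{proof}

For the upper bound, we let the classes of a chain vote.

\begin{definition}[Voting Generator]
Fix a chain $\Hcal_1\subseteq\Hcal_2\subseteq\cdots$. On a sample $S$, an example receives one vote for each $i\in\{1,\dots,|S|\}$ such that it lies in $\cl{S}{\Hcal_i}$. The \emph{voting generator} outputs the first example in $\Xcal\setminus S$ with the largest number of votes.
\end{definition}

A winner exists because $\Xcal\setminus S$ is non-empty and no example has more than $|S|$ votes.

\begin{lemma}[Sufficiency]\label{lem:suff}
The voting generator $\Gcal$ of any chain satisfies
\[
d_\Gcal(\Hcal_n)\le\max\{n,\Cdim(\Hcal_n)+1\}\qquad\text{for every }n\in\N.
\]
\end{lemma}

\begin{proof}
Let $S\subseteq h\in\Hcal_n$ be a sample with $|S|\ge n$ and $|S|>\Cdim(\Hcal_n)$. Closures shrink along the chain, so an example has at least $n$ votes exactly when it lies in $\cl{S}{\Hcal_n}$. This closure is infinite, so some example outside $S$ has at least $n$ votes. Hence the winner does too, and it lies in $\cl{S}{\Hcal_n}\setminus S\subseteq h\setminus S$.
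\end{proof}

\subsection{Uniform and Non-uniform Generatability}\label{sec:main}

The following theorem contains Theorems~3.3 and~3.5 of \citet{lrt}.

\begin{theorem}[Characterizations of Generatability]\label{thm:main}
Let $\Hcal$ be any class.
\begin{itemize}
\item[(i)] $\Hcal$ is uniformly generatable if and only if $\Cdim(\Hcal)<\infty$. The least possible value of $d_\Gcal(\Hcal)$ is then $\Cdim(\Hcal)+1$.
\item[(ii)] $\Hcal$ is non-uniformly generatable if and only if it is the union of a chain with $\Cdim(\Hcal_n)<\infty$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma~\ref{lem:nec} gives $d_\Gcal(\Hcal)\ge\Cdim(\Hcal)+1$ for every $\Gcal$. Lemma~\ref{lem:suff}, for the constant chain $\Hcal,\Hcal,\dots$ and $n=1$, attains this bound.

(ii) Given a non-uniform generator $\Gcal$, the classes $\Hcal_n=\{h\in\Hcal:d_\Gcal(h)\le n\}$ form a chain with union $\Hcal$, and $\Cdim(\Hcal_n)<n$ by Lemma~\ref{lem:nec}. The converse is Lemma~\ref{lem:suff}.
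\end{proof}

\begin{remark}
The numbers $\Cdim(\Hcal_n)$ occur only in the analysis. To count the votes for $x$, one asks each of $|S|$ classes whether it has a hypothesis that contains $S$ and omits $x$, which is one call to an ERM oracle per class. The maximization ranges over infinitely many $x$, and we make no claim of computability.
\end{remark}

\subsection{Generatability in the Limit}

A class is \emph{generatable in the limit} if some generator errs only finitely often on each complete enumeration of each of its hypotheses. \citet[Theorem 3.10]{lrt} accompany their characterizations with a sufficient condition for this property. We include it for completeness. The proof is their argument, with the generator written as one formula.

\begin{theorem}[Finite Unions]
If $\Hcal=\Hcal_1\cup\dots\cup\Hcal_k$ and $\Cdim(\Hcal_i)\le c<\infty$ for all $i$, then $\Hcal$ is generatable in the limit.
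\end{theorem}

\begin{proof}
Identify $\Xcal$ with $\N$. Wait for the set $T$ of the first $c+1$ distinct examples. Each $D_i=\cl{T}{\Hcal_i}$ is infinite, so on the current sample $S$ we may output
\[
\max_{i\le k}\ \min(D_i\setminus S).
\]
Let $h$ be the hypothesis being enumerated. If $D_i\not\subseteq h$, the $i$th term never exceeds $\min(D_i\setminus h)$. If $D_i\subseteq h$, as happens when $h\in\Hcal_i$, the $i$th term lies in $h\setminus S$ and tends to infinity. The maximum is therefore eventually a term of the second kind.
\end{proof}

\section{Voting Loses Nothing}

The term $n$ in Lemma~\ref{lem:suff} may look like a price paid for simplicity. In fact, with the right chain, the vote matches any non-uniform generator on all hypotheses at once.

Call $d:\Hcal\to\N$ \emph{achievable} if some $\Gcal$ has $d_\Gcal(h)\le d(h)$ for all $h\in\Hcal$. Functions $d:\Hcal\to\N$ correspond bijectively to chains with union $\Hcal$, through $\Hcal_n=\{h:d(h)\le n\}$.

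\begin{corollary}[Achievable Sample Complexities]\label{cor:exact}
A function $d$ is achievable if and only if its chain satisfies $\Cdim(\Hcal_n)<n$ for every $n$. In that case the voting generator of this chain achieves it.
\end{corollary}

\begin{proof}
To achieve $d$ is to have $d_\Gcal(\Hcal_n)\le n$ for every $n$. Apply Lemmas~\ref{lem:nec} and~\ref{lem:suff}.
\end{proof}

\citet{cp25} found the achievable functions for the class $\{\mathbb{Z}\setminus\{i\}:i\in\mathbb{Z}\}$ in the proof of their Proposition~3.3. They call a non-uniform generator \emph{Pareto-optimal} if no generator does better on one hypothesis without doing worse on another, and they ask which classes admit one. Corollary~\ref{cor:exact} gives a criterion of the same form as Theorem~\ref{thm:main}(ii).

\begin{corollary}[Pareto-optimality]\label{cor:pareto}
$\Hcal$ admits a Pareto-optimal generator if and only if it is the union of a chain in which each $\Hcal_n$ is maximal, under inclusion, among the subclasses of $\Hcal_{n+1}$ of Closure dimension less than $n$.
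\end{corollary}

\begin{proof}
A Pareto-optimal generator exists exactly when some achievable $d$ is minimal in the pointwise order. Increasing a function preserves achievability. Hence an achievable $d$ fails to be minimal exactly when it stays achievable after one value $d(h)=n+1$ is lowered to $n$, for some $n\in\N$. This change adds $h\in\Hcal_{n+1}\setminus\Hcal_n$ to $\Hcal_n$ and leaves the rest of the chain alone. By Corollary~\ref{cor:exact}, it is possible exactly when $\Cdim(\Hcal_n\cup\{h\})<n$. Since $\Cdim$ is monotone under inclusion, such an $h$ exists exactly when $\Hcal_n$ is not maximal.
\end{proof}

\section{Extension to Prompted Generation}

Now let $\Ycal$ be a set of prompts and $\Hcal\subseteq\Ycal^\Xcal$, with $h^{-1}(y)$ infinite for all $h\in\Hcal$ and $y\in\Ycal$. A \emph{prompted generator} receives a history $(x_i,h(x_i),y_i)_{i\le t}$. It is correct if its output lies in $h^{-1}(y_t)\setminus\{x_1,\dots,x_t\}$. The relevant sample is
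\[
B=\{x_i: i\le t,\ h(x_i)=y_t\}.
\]
Let $d_\Gcal(\Hcal)$ be the least $d\in\N$ such that $\Gcal$ is correct whenever $h\in\Hcal$ and $|B|\ge d$, or $\infty$ if there is none. By the reasoning of Remark~\ref{rem:streams}, Definition~\ref{def:gen} then gives the prompted notions of \citet{lrt}. Their Prompted Closure dimension is
\[
\PC(\Hcal)=\sup_{y\in\Ycal}\Cdim(\Hcal^y),\qquad\text{where }\Hcal^y=\{h^{-1}(y):h\in\Hcal\}.
\]
We recover their Theorems~5.1 and~5.2 without constructing a new generator.

\begin{theorem}[Characterizations of Prompted Generatability]
Theorem~\ref{thm:main} holds for prompted generation, with $\PC$ in place of $\Cdim$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only the two lemmas, so it is enough to transfer them.

Suppose $d_\Gcal(\Hcal)\le d<\infty$. On histories whose labels and prompts all equal $y$, $\Gcal$ is an ordinary generator for $\Hcal^y$ with sample complexity at most $d$. Lemma~\ref{lem:nec} gives $\Cdim(\Hcal^y)\le d-1$ for every $y$, so $\PC(\Hcal)<d$.

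Given a chain $(\Hcal_n)$, answer the prompt $y$ by running the voting generator of $(\Hcal_n^y)$ on $B$. If $h\in\Hcal_n$ and $|B|\ge\max\{n,\PC(\Hcal_n)+1\}$, then Lemma~\ref{lem:suff} puts the output in $h^{-1}(y)\setminus B=h^{-1}(y)\setminus\{x_1,\dots,x_t\}$.
\end{proof}

\section{Discussion and Future Directions}

Uniform and non-uniform generation, with or without prompts, rest on two facts. A finite closure can be exhausted, and finitely many nested non-empty sets have a common element. We close with one direction for future work.

\medskip
\noindent\textbf{Choosing the Chain.} By Corollary~\ref{cor:exact}, optimizing a non-uniform generator amounts to choosing a chain. Corollary~\ref{cor:pareto} describes the optimal chains, but does not say how to find one.

\begin{question}
Can the classes that admit a Pareto-optimal generator be described without quantifying over chains?
\end{question}

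\end{document}
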